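# A SQUARE-ROOT LAW FOR APPROXIMATING CONTRACTIVE TENSOR TRAIN CDES WITH DIAGONAL MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A controlled differential equation (CDE) with tensor train (TT) cores can compute order-$K$ signature functionals whose exact diagonal representation needs exponentially many channels. We determine how much of this separation survives uniform approximation. We assume that the cores have spectral norm at most one and that paths have $\ell_1$-length at most one. Error is measured in units of the resulting a priori bound $1/K!$. Every such functional is then within $\varepsilon$ of a linear functional of the first $O(\sqrt{K\log K\log(K/\varepsilon)})$ signature levels, independently of the alphabet size and the bond dimension. On monotone paths, $O(\sqrt{K\log(K/\varepsilon)})$ levels suffice. Over a fixed alphabet, a diagonal model that reads all its levels therefore needs only $\exp(O(\sqrt K\log K))$ channels at constant error. Conversely, an explicit train with four letters and bond dimension $O(K^3)$ requires $\exp(\Omega(\sqrt{K\log(1/\varepsilon)}))$ channels when $\varepsilon\ge e^{-K}$ is below a small constant. The exponents match up to a constant factor on monotone paths when $e^{-K}\le\varepsilon\le1/K$, and up to $\sqrt{\log K}$ on general paths. The upper bound follows from a noncommutative analogue of Chebyshev approximation for linear CDEs.

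## 1 INTRODUCTION

Diagonal state-space models are cheap to evaluate, and much work asks what they lose by not mixing channels (Gu & Dao, 2023; Muca Cirone et al., 2024). The Tensor-Decoupled CDE, or TD-CDE (Anonymous, 2026), gives a quantitative answer. It computes a linear functional of the order-$K$ path signature whose coefficients form a tensor train. Theorem 4.1 of that paper exhibits a train with $d$ letters and bond dimension $R$ that cannot be represented by fewer than $\min(d,R)^{\lfloor K/2\rfloor}$ diagonal channels. Its Remark I.4 notes that approximation might be much cheaper.

The exact bound does not settle this. Its proof recovers the coefficients from paths with $K$ segments, through a term of size $K^{-K}$. The natural scale of the functional is $1/K!$, which is exponentially larger. An approximation may therefore discard everything that the proof uses.

We show that for contractive cores the exponent drops from $K$ to about $\sqrt{K\log(1/\varepsilon)}$, and no further. The reason is that such a functional, although it lies entirely in level $K$, can be approximately read from levels of order $\sqrt K$. For one channel this is the classical fact that $t^K$ is close to a polynomial of degree about $\sqrt K$ on $[-1,1]$. We prove it for any number of channels and for cores that need be neither commuting nor normal.

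There are four contributions.

1. **Linear CDEs at square-root depth.** For vector fields of norm at most one and paths of $\ell_1$-length at most $V$, signature depth about $\sqrt{V\log(1/\varepsilon)}$ gives error $\varepsilon e^V$. General paths cost one extra logarithmic factor compared with monotone ones (Theorem 4.1).
2. **Compression of contractive trains.** Depth $K$ can be reduced to about $\sqrt{K\log(K/\varepsilon)}$ at polynomial cost in bond dimension. This gives subexponential diagonal approximations, including for the witness of the TD-CDE separation (Theorem 4.2).
3. **A matching lower bound.** An explicit contractive train of bond dimension $O(K^3)$ shows that the width exponent is optimal on monotone paths for $e^{-K}\le\varepsilon\le1/K$ (Theorem 4.3).
4. **Necessity of the hypotheses.** A functional that is merely bounded can need width $\exp(\Omega(K/\log K))$ at constant error. Depth compression also fails if length is Euclidean (Proposition 4.5).

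## 2 RELATED WORK

**Tensor Decompositions and Separations** Cohen et al. (2016) and Khrulkov et al. (2018) use matricizations to separate hierarchical and TT formats (Oseledets, 2011) from the CP format. Anonymous (2026) transfers the exact TT separation to signatures. Our lower bound also uses a matricization, together with the standard approximate-rank bound for Hadamard matrices (see Klivans & Sherstov, 2010). The additional difficulty is that a signature does not reveal which part of the path fills which tensor slot.

**Path Signatures and Truncation** The usual approximation of a linear CDE truncates its signature expansion. Ferrucci et al. (2026) optimise truncation level against the number of subintervals on which the signature is stored. Truncating an order-$K$ functional below level $K$ gives zero, so we must instead change the low-level coefficients. Lotter & Preiß (2026) describe the exact linear relations among signatures of paths with few segments. Our relations are approximate and hold on all paths of bounded length.

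**Low-Degree Approximation** The one-variable predecessors of our upper bound are the approximations of $t^K$ by Newman & Rivlin (1976) and of $e^{-t}$ discussed by Sachdeva & Vishnoi (2014) and Aggarwal & Alman (2022). The rate $\sqrt{K\log(1/\varepsilon)}$ also governs the approximate degree of AND (Buhrman et al., 1999). Quantum fast-forwarding obtains related square-root savings (Apers & Sarlette, 2019; An et al., 2022). The quantum adversary method and transducers (Lee et al., 2011; Belovs et al., 2024) suggested our exponent and the use of an analytic family, but the proofs use no quantum results. We know of no earlier square-root bound on signature depth for noncommuting vector fields.

## 3 METHOD

**Scope.** We work with pure integration, as the TD-CDE separation theorem does. There are no gates, decays or discretisation errors, and read-outs are affine. All matrix norms are spectral norms.

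### 3.1 Paths and contractive trains

A path $x:[0,1]\to\mathbb R^d$ is continuous and of bounded variation. Its length is $|x|=\sum_a\|x^a\|_{1\text{-var}}$. Time may be one of the channels. A path is *monotone* if every channel is nondecreasing, as for a stream of one-hot tokens. Let $\mathcal B$ be the set of paths of length at most one, and $\mathcal B_+$ its monotone members.

For a word $I=(a_1,\dots,a_m)$, put

$$\mathrm{Sig}^I(x)=\int_{t_1<\dots<t_m}dx^{a_1}_{t_1}\cdots dx^{a_m}_{t_m}.$$

An order-$K$ train of bond dimension $R$ has cores $G^{(k)}_a\in\mathbb R^{r_{k-1}\times r_k}$, with $r_0=r_K=1$ and $r_k\le R$. It defines

$$\mathcal W_I=G^{(1)}_{a_1}\cdots G^{(K)}_{a_K},\qquad f_{\mathcal W}(x)=K!\sum_{|I|=K}\mathcal W_I\,\mathrm{Sig}^I(x).$$

The train is *contractive* if $\|G^{(k)}_a\|\le1$ for all $k$ and $a$. Since $\sum_{|I|=K}|\mathrm{Sig}^I(x)|\le|x|^K/K!$, we then have $|f_{\mathcal W}|\le1$ on $\mathcal B$. Any train can be rescaled to be contractive. The content of the assumption is that error is compared with the product of the core norms.

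### 3.2 Graded and diagonal models

A *graded head* of depth $N$ has states $h^{(0)}\equiv1$ and

$$dh^{(m)}=h^{(m-1)}\sum_aC^{(m)}_a\,dx^a,\qquad h^{(m)}_0=0,\qquad 1\le m\le N,$$

with arbitrary real cores $C_a^{(m)}$. It is *diagonal* if all its states are scalars. Let $\mathcal M_{\rm Diag}(H)$ be the class of affine read-outs of the final states of $H$ diagonal heads of depth $K$.

All levels may be read, as in the TD-CDE read-out. The exact separation was stated for the top level alone, but it also holds for this class because different levels have different homogeneity.

A *signature polynomial of depth $N$* is a linear combination of the $\mathrm{Sig}^I$ with $|I|\le N$. For $N\le K$, it belongs to $\mathcal M_{\rm Diag}(d^N)$: use one head for each word of length $N$.

### 3.3 Deforming the vector fields

We place each vector field $A_a$ in a holomorphic family $\Phi_a(z)$ on the unit disc, with $\Phi_a(0)=0$ and $\Phi_a(r)=A_a$. The coefficient of $z^k$ in the deformed solution then involves only signature levels up to $k$. If the deformed solution is bounded on the disc, its value at $r$ is determined up to relative error $r^N$ by its first $N$ coefficients.

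The obvious family $zA_a/r$ increases the growth rate by a factor $1/r$, which is too much. The next lemma makes the increase second order in $1-r$, up to a logarithm. The growth on the rest of the disc is absorbed by a scalar function $q$.

**Lemma 3.1** (Scalar deformation)**.** *Let $0<\gamma\le1$ and $r=e^{-\gamma}$. In each of the two versions below, there are holomorphic functions $q$ and $\phi_\omega$, $|\omega|=1$, on the open unit disc such that $\operatorname{Re}q\ge0$, $q(r)$ is real, $\phi_\omega(0)=0$ and $\phi_\omega(r)=\omega$.*

*(a) $\operatorname{Re}\phi_\omega\le\operatorname{Re}q$ everywhere, and $q(r)=\cosh\gamma$.*

*(b) $|\operatorname{Re}\phi_\omega|\le\operatorname{Re}q$ everywhere, and $q(r)\le1+3\gamma^2\ln(6/\gamma)$.*

Version (a) serves monotone paths and version (b) general paths. Proof in Appendix A.1.

## 4 THEORETICAL ANALYSIS

### 4.1 Linear CDEs at square-root depth

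**Theorem 4.1** (Noncommutative Chebyshev bound)**.** *Let $A_1,\dots,A_d\in\mathbb R^{n\times n}$ have norm at most one. Let $Y(x)$ be the final value of $dY=Y\sum_aA_a\,dx^a$, started at the identity, and let $u,w$ be unit row and column vectors. For every $V>0$, $N\ge1$ and $0<\gamma\le1$, there are signature polynomials $P_+$ and $P$ of depth $N$ with*

$$|uY(x)w-P_+(x)|\le\exp\big(V\cosh\gamma-N\gamma\big)\quad\text{for monotone }x\text{ with }|x|\le V,$$

$$|uY(x)w-P(x)|\le\exp\big(V+3V\gamma^2\ln(6/\gamma)-N\gamma\big)\quad\text{for all }x\text{ with }|x|\le V.$$

*Each is an affine read-out of one graded head of depth $N$ and bond dimension $2Nn$.*

The first estimate has the form of the classical Chebyshev estimate for $e^t$ on $[-V,V]$. Neither estimate depends on $d$ or $n$.

For example, add a uniform decay $-V\,dt$ to the CDE, which multiplies the solution by $e^{-V}$. For $V\ge2$ and $e^{-V}\le\varepsilon\le1/2$, the damped output is approximated to *absolute* error $\varepsilon$ at depth $O(\sqrt{V\log V\log(1/\varepsilon)})$. Proof in Appendix A.2.

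### 4.2 Compressing a tensor train

**Theorem 4.2** (Depth and width compression)**.** *Let $\mathcal W$ be a contractive order-$K$ train with $d$ letters and bond dimension $R$, and let $1\le N\le K$. There are signature polynomials $P_+$ and $P$ of depth $N$ with*

$$\sup_{\mathcal B_+}|f_{\mathcal W}-P_+|\le3\sqrt K\,e^{-N^2/(4K)},\qquad \sup_{\mathcal B}|f_{\mathcal W}-P|\le3\sqrt K\,e^{-N^2/(12K\ln(6K))}.$$

*Both belong to $\mathcal M_{\rm Diag}(d^N)$. Each is also an affine read-out of one graded head of depth $N$ and bond dimension $2N(K+1)R$. On $\mathcal B_+$, the first error bound is also attained by $(edK/N)^N$ diagonal heads that read only level $K$.*

Consider the witness of the TD-CDE separation for even $K$, namely $\mathcal W^\star_I=\prod_j\mathbf 1[a_{2j-1}=a_{2j}]$ with $R=d$. Its cores are unit row and column vectors, so it is contractive, and $f_{\mathcal W^\star}=1$ on a unit coordinate segment. Exact representation needs $d^{K/2}$ heads. Approximation on $\mathcal B$ within any fixed fraction of its maximum needs only $d^{O(\sqrt K\log K)}$. Proof in Appendix A.3.

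### 4.3 The exponent is optimal

**Theorem 4.3** (Robust separation)**.** *There are constants $c,\varepsilon_0>0$ and $K_0$ with the following property. For $K\ge K_0$ and $e^{-K}\le\varepsilon\le\varepsilon_0$, there is a contractive order-$K$ train $\mathcal W$ with four letters, bond dimension at most $2(K+1)^3$, and $\sup_{\mathcal B_+}|f_{\mathcal W}|=1$, such that*

$$P\in\mathcal M_{\rm Diag}(H),\quad\sup_{\mathcal B_+}|f_{\mathcal W}-P|\le\varepsilon\quad\Longrightarrow\quad H\ge\exp\big(c\sqrt{K\ln(1/\varepsilon)}\big).$$

The weights of $P$ are unrestricted. Proof in Appendix B.2.

Fix $d\ge4$. Let $H_+(K,\varepsilon)$ be the least width that approximates every contractive order-$K$ train within $\varepsilon$ on $\mathcal B_+$. Define $H(K,\varepsilon)$ in the same way on $\mathcal B$.

**Corollary 4.4** (Square-root law)**.** *For large $K$ and $e^{-K}\le\varepsilon\le1/K$,*

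$$\ln H_+(K,\varepsilon)=\Theta\big(\sqrt{K\ln(1/\varepsilon)}\big),\qquad \ln H_+(K,\varepsilon)\le\ln H(K,\varepsilon)=O\big(\sqrt{K\ln K\ln(1/\varepsilon)}\big),$$

*with constants depending only on $d$. The same estimates hold for the least sufficient signature depth in place of the logarithm of the width.*

*Proof.* Solve the bounds of Theorem 4.2 for $N$, and use the exact representation if the result exceeds $K$. Theorem 4.3 gives the width lower bound, with zero cores for any additional letters. The depth lower bound follows because depth $N$ implies width at most $d^N$. □

The law interpolates between a subexponential separation at inverse-polynomial error and an exponential one at error $e^{-K}$.

### 4.4 Neither hypothesis can be dropped

**Proposition 4.5** (Other normalisations)**.**

*(a) For large $K$, there is an order-$K$ train with four letters, bond dimension $O(K^4)$, and $|f_{\mathcal W}|\le1$ on $\mathcal B$, whose approximation within $1/4$ on $\mathcal B_+$ needs $\exp(\Omega(K/\log K))$ diagonal heads.*

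*(b) There is an order-$K$ train with $d=R=2$ and $\|\sum_av_aG_a^{(k)}\|\le\|v\|_2$ for all $k$ and $v$, such that every signature polynomial of depth less than $K$ has error at least one on paths of Euclidean length one.*

Part (a) shows that boundedness of the functional cannot replace contractivity of its cores. It also gives a nearly exponential form of the TD-CDE separation that survives constant error. Proof in Appendix B.3.

## 5 CONCLUSION

For contractive trains on paths of bounded $\ell_1$-length, the price of diagonal structure has exponent $\sqrt{K\log(1/\varepsilon)}$, up to logarithmic factors. This is sharp up to constants on monotone paths for $e^{-K}\le\varepsilon\le1/K$. The same square root governs the depth of a graded model.

Three questions remain. We do not know whether the extra $\sqrt{\log K}$ for general paths is necessary. Our width lower bound uses polynomial bond dimension and leaves constant $R$ open. On non-monotone paths, our upper bound uses read-outs from lower levels. We also make no claim about the conditioning or trainability of the compressed models.

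## A PROOFS FOR THE UPPER BOUNDS

### A.1 Proof of Lemma 3.1

**Version (a).** The map $\zeta\mapsto\sinh\gamma\,\frac{1+\zeta}{1-\zeta}$ sends $\{|\zeta|\le r\}$ onto the closed disc with real diameter $[\cosh\gamma-1,\cosh\gamma+1]$. Hence, for each $|\omega|\le1$, there is $|\zeta_\omega|\le1$ such that

$$g_\omega(z)=\sinh\gamma\,\frac{1+\zeta_\omega z}{1-\zeta_\omega z}\qquad\text{satisfies}\qquad g_\omega(r)=\cosh\gamma-\omega.$$

Every $g_\omega$ has positive real part on the unit disc and equals $\sinh\gamma$ at zero. Take $q=g_0$ and $\phi_\omega=g_0-g_\omega$.

**Version (b).** Put $B=\coth(\gamma/2)\ge2/\gamma\ge2$. The substitution $p=B(1-z)/(1+z)$ maps the unit disc onto $\{\operatorname{Re}p>0\}$. It sends $z=0$ to $p=B$ and $z=r$ to $p=1$. We construct the functions in the variable $p$.

*Step (i): the value at $p=1$.* For $|\alpha|\le\pi/2$, let

$$k_\alpha(p)=\frac1{p\cos\alpha-i\sin\alpha}.$$

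This function is continuous in $(\alpha,p)$, holomorphic in $p$, has nonnegative real part, and satisfies $k_\alpha(1)=e^{i\alpha}$. For $\omega=e^{i\theta}$, set

$$q_0=\frac12\int_{-\pi/2}^{\pi/2}k_\alpha\,d\alpha,\qquad \psi_\omega=\frac12\int_{-\pi/2}^{\pi/2}\operatorname{sgn}\big(\cos(\alpha-\theta)\big)\,k_\alpha\,d\alpha.$$

Then $|\operatorname{Re}\psi_\omega|\le\operatorname{Re}q_0$ and $q_0(1)=1$. At $p=1$ the second integrand has period $\pi$ in $\alpha$, so

$$\psi_\omega(1)=\frac12\int_{\theta-\pi/2}^{\theta+\pi/2}e^{i\alpha}\,d\alpha=\omega.$$

*Step (ii): the value at $p=B$ is small.* We have $|k_\alpha(B)|\le\min\{1,1/(B\cos\alpha)\}$. Also $\cos\alpha\ge2t/\pi$ for $t=\pi/2-|\alpha|$. Thus $\beta_\omega:=\psi_\omega(B)$ satisfies

$$|\beta_\omega|\le\int_0^{\pi/2}\min\Big\{1,\frac\pi{2Bt}\Big\}dt=\frac{\pi(1+\ln B)}{2B}=:\beta.$$

*Step (iii): removing that value.* Put $\kappa=2B^2/(B^2-1)\le8/3$ and

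$$\chi_1=\frac{p-1}{B-1},\qquad \chi_2=i\kappa\,\frac{p^2-1}{p^2+B^2}=i\kappa+\kappa\frac{B^2+1}{2B}\Big(\frac1{p+iB}-\frac1{p-iB}\Big).$$

Both vanish at $p=1$, while $\chi_1(B)=1$ and $\chi_2(B)=i$. The functions $1/(p\pm iB)$ have positive real part. Therefore $|\operatorname{Re}\chi_j|\le\operatorname{Re}q_j$ for $j=1,2$, where

$$q_1=\frac{p+1}{B-1},\qquad q_2=\kappa\frac{B^2+1}{2B}\Big(\frac1{p+iB}+\frac1{p-iB}\Big).$$

Their values $q_1(1)=2/(B-1)$ and $q_2(1)=\kappa/B$ sum to at most $7/B$. Define

$$\phi_\omega=\psi_\omega-(\operatorname{Re}\beta_\omega)\chi_1-(\operatorname{Im}\beta_\omega)\chi_2,\qquad q=q_0+\beta(q_1+q_2).$$

Then $\phi_\omega$ equals $0$ at $p=B$ and $\omega$ at $p=1$, and $|\operatorname{Re}\phi_\omega|\le\operatorname{Re}q$. Finally, $(1+\ln B)/B^2$ decreases for $B\ge1$, and $B\ge2/\gamma$. So at $p=1$,

$$q\le1+\frac{7\pi}2\,\frac{1+\ln B}{B^2}\le1+\frac{11}4\gamma^2\ln\frac{2e}\gamma\le1+3\gamma^2\ln\frac6\gamma.\qquad\square$$

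### A.2 Proof of Theorem 4.1

Use Lemma 3.1(a) for monotone paths and Lemma 3.1(b) for general paths.

**Step (i): deform the matrices.** Every matrix of norm at most one is the average of two unitary matrices. To see this, write each singular value as $(e^{i\theta}+e^{-i\theta})/2$. Diagonalising the two unitaries gives a finite decomposition

$$A_a=\sum_\nu\omega_{a,\nu}E_{a,\nu},\qquad|\omega_{a,\nu}|=1,\quad E_{a,\nu}\succeq0,\quad\sum_\nu E_{a,\nu}=\mathrm{Id}.$$

Set $\Phi_a(z)=\sum_\nu\phi_{\omega_{a,\nu}}(z)E_{a,\nu}$. Then $\Phi_a(0)=0$ and $\Phi_a(r)=A_a$. The Hermitian part of $\Phi_a(z)$ is $\sum_\nu\operatorname{Re}\phi_{\omega_{a,\nu}}(z)E_{a,\nu}$, which is at most $\operatorname{Re}q(z)\,\mathrm{Id}$. In version (b), the same bound holds for $-\Phi_a(z)$.

**Step (ii): bound the deformed solution.** Let $Y(x;z)$ solve the CDE with $\Phi_a(z)$ in place of $A_a$. Reparametrise $x$ by length, which changes neither its signature nor the final solution. Then $\sum_a|\dot x^a|=1$ almost everywhere on $[0,|x|]$. A row solution $h$ satisfies

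$$\frac d{dt}\|h\|^2=2\sum_a\dot x^a\operatorname{Re}\big(h\,\Phi_a(z)\,h^*\big)\le2\operatorname{Re}q(z)\,\|h\|^2.$$

In version (a), this uses $\dot x^a\ge0$. Since $\operatorname{Re}q\ge0$ and $|x|\le V$, the function

$$g(z)=e^{-Vq(z)}\,uY(x;z)w$$

has modulus at most one on the unit disc.

The signature expansion converges locally uniformly in $z$ and gives

$$g(z)=e^{-Vq(z)}\sum_{m\ge0}\ \sum_{|I|=m}\mathrm{Sig}^I(x)\;u\,\Phi_{a_1}(z)\cdots\Phi_{a_m}(z)\,w.$$

Thus $g$ is holomorphic, say $g(z)=\sum_kg_k(x)z^k$. The level-$m$ term is divisible by $z^m$. Hence $g_k$ is a complex signature polynomial of depth $k$, with coefficients independent of $x$.

**Step (iii): truncate.** We use the summation method of Babenko (1958). Integrate the boundary values of $g(e^{i\theta})e^{-iN\theta}$ against the Poisson kernel $\sum_{j\in\mathbb Z}r^{|j|}e^{ij\theta}$, which is positive with mean one. This gives $|\sum_kg_kr^{|k-N|}|\le1$. Multiplying by $r^N$,

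$$\Big|g(r)-\sum_{k<N}r^k\big(1-r^{2(N-k)}\big)g_k\Big|\le r^N.$$

Now $uY(x)w=e^{Vq(r)}g(r)$ is real. Therefore

$$P=e^{Vq(r)}\operatorname{Re}\sum_{k<N}r^k\big(1-r^{2(N-k)}\big)g_k\tag{1}$$

has error at most $e^{Vq(r)-N\gamma}$. The two values of $q(r)$ give the two estimates.

**Step (iv): realise the approximant.** Take states in $(\mathbb C[z]/(z^N))^n$, a real space of dimension $2Nn$. Put $\hat u=e^{-Vq(z)}u$ modulo $z^N$. Let the first core for letter $a$ be $\hat u\Phi_a(z)$, and let each later core be right multiplication by $\Phi_a(z)$. The sum of $\hat u$ and all level states is $e^{-Vq(z)}uY(x;z)$ modulo $z^N$. Expression (1) is a real linear function of this sum. □

### A.3 Proof of Theorem 4.2

On $\bigoplus_{k=0}^K\mathbb R^{r_k}$, let $A_a$ have block $G_a^{(k)}$ in position $(k-1,k)$ and zeros elsewhere. Then $\|A_a\|=\max_k\|G_a^{(k)}\|\le1$, and the dimension is at most $(K+1)R$. Let $u$ and $w$ select blocks $0$ and $K$. Only words of length $K$ connect these blocks, so

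$$f_{\mathcal W}(x)=\frac{K!}{K^K}\,uY(Kx)w.$$

Apply Theorem 4.1 with $V=K$, and use $K!\,K^{-K}e^K\le3\sqrt K$.

For monotone paths, take $\gamma=N/(2K)$. Since $\cosh\gamma-1\le\gamma^2$, the error is at most $3\sqrt K\,e^{K\gamma^2-N\gamma}=3\sqrt K\,e^{-N^2/(4K)}$.

For general paths, put $\Lambda=\ln(6K)$. If $N<6\Lambda$, then $N^2/(12K\Lambda)<1/2$. The claimed bound then exceeds one, and $P=0$ suffices. Otherwise take $\gamma=N/(6K\Lambda)\in[1/K,1]$. Then $\ln(6/\gamma)\le\Lambda$, and the error is at most

$$3\sqrt K\,e^{3K\Lambda\gamma^2-N\gamma}=3\sqrt K\,e^{-N^2/(12K\Lambda)}.$$

The two realisation statements follow from Section 3.2 and Theorem 4.1.

For the last claim, let $x\in\mathcal B_+$ have length $s>0$, and let $P_m$ be the level-$m$ part of $P_+$. By homogeneity, $\sum_ms^{K-m}P_m(x)=s^KP_+(x/s)$ approximates $f_{\mathcal W}(x)=s^Kf_{\mathcal W}(x/s)$ with no greater error. With $\mathbf 1=(1,\dots,1)$, monotonicity gives

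$$s^{K-m}=(K-m)!\,\langle\mathbf 1^{\otimes(K-m)},\mathrm{Sig}(x)\rangle.$$

By the shuffle identity, the product of this with one level-$m$ coordinate is a level-$K$ functional whose tensor is a sum of $\binom Km$ simple tensors. Each simple tensor needs one diagonal head. The total is at most $\sum_{m\le N}\binom Kmd^m\le(edK/N)^N$. □

## B PROOFS FOR THE LOWER BOUNDS

Suppose that a path moves at unit speed on $[0,1]$, in the positive direction of letter $\xi(t)$ at time $t$. Let $t_{(1)}<\dots<t_{(K)}$ be the order statistics of $K$ independent uniform points. Their joint density is $K!$, so

$$f_{\mathcal W}(x)=\mathbb E\,\mathcal W_{\xi(t_{(1)}),\dots,\xi(t_{(K)})}.\tag{2}$$

### B.1 A hard function and an alignment estimate

Put $b=\lceil3\log_2(K+1)\rceil$. Then $(K+1)^3\le2^b\le2(K+1)^3$ and $b\le6\ln(K+1)$. Given $L_0\ge3b$, take the largest integer $g$ with $L=(2g+1)b\le L_0$.

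Split $y\in\{0,1\}^L$ into blocks $y^{(1)},\dots,y^{(2g+1)}\in\mathbb F_2^b$, and define

$$c_j=y^{(1)}+y^{(3)}+\dots+y^{(2j-1)},\qquad \Gamma(y)=\mathbf 1[c_{g+1}=0]\prod_{j=1}^g(-1)^{\langle c_j,y^{(2j)}\rangle}.$$

This function is computed by signed permutation matrices on $\mathbb R^{2^b}$, whose basis is indexed by a $b$-bit register. Let $U_l(0)$ be the identity. If position $l$ is the $t$-th bit of an odd block, let $U_l(1)$ flip bit $t$ of the register. If it is the $t$-th bit of an even block, let $U_l(1)$ multiply basis vector $c$ by $(-1)^{c_t}$. Then

$$\Gamma(y)=e_0^\top U_1(y_1)\cdots U_L(y_L)\,e_0.$$

**Lemma B.1** (Rank bound)**.** *Suppose*

$$Q(y)=\sum_{h=1}^He_0^\top\,T_{h,1}(y^{(1)})\cdots T_{h,2g+1}(y^{(2g+1)})\,v_h,\tag{3}$$

*where the $T_{h,j}$ are arbitrary $(K+1)\times(K+1)$ matrix functions and the $v_h$ are vectors. If $|Q-\Gamma|\le1/2$ everywhere, then $\ln H\ge L_0/12-3\ln(K+1)$.*

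*Proof.* Index rows by the odd blocks, subject to $c_{g+1}=0$, and columns by the even blocks. The rows correspond bijectively to $(c_1,\dots,c_g)$. So $\Gamma$ becomes a Hadamard matrix of order $D=2^{bg}$, with all singular values equal to $\sqrt D$. The Eckart–Young theorem gives

$$D(D-\operatorname{rank}Q)\le\|Q-\Gamma\|_F^2\le D^2/4.$$

Expanding the matrix products writes $Q$ as a sum of $H(K+1)^{2g+1}$ products of functions of single blocks. Each product has rank at most one. Hence

$$H\ge\tfrac34\,2^{bg}(K+1)^{-2g-1}\ge\tfrac34(K+1)^{g-1}.$$

Now use $g\ge L_0/(2b)-3/2$ and $b\le6\ln(K+1)$. □

A diagonal head of depth $K$, together with its constant state, is a linear CDE of dimension $K+1$. Along a concatenation of paths, its transition matrices multiply. Thus any member of $\mathcal M_{\rm Diag}(H)$ has the form (3) on paths whose $j$-th piece depends only on $y^{(j)}$. The bias is read from the constant state.

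The next lemma is a standard type of small-deviation estimate. We include a proof.

**Lemma B.2** (Alignment)**.** *Let $M(t)$ count how many of $K$ independent uniform points lie in $[0,t]$. There is an absolute constant $C_0\ge1$ such that, for all integers $1\le J\le K$,*

$$\Pr\Big[\sup_t|M(t)-Kt|\le3\sqrt{K/J}\Big]\ge e^{-C_0J}.$$

*Proof.* Let $s=\lfloor K/J\rfloor^{1/2}\ge1$. Partition $[0,1]$ into $J$ intervals of lengths $m_j/K$, with $m_j\in\{s^2,s^2+1\}$. Let $\Delta_j$ be the value of $M(t)-Kt$ at the right end of interval $j$, so that $\Delta_0=\Delta_J=0$.

Prescribe $\Delta_1,\dots,\Delta_{J-1}\in\{0,\dots,\lfloor s\rfloor\}$. There are at least $s^{J-1}$ choices. The interval counts are then $n_j=m_j+\Delta_j-\Delta_{j-1}\ge0$. Their multinomial probability is

$$\frac{\prod_j\mathrm{Poi}_{m_j}(n_j)}{\mathrm{Poi}_K(K)},\qquad\text{where }\mathrm{Poi}_m(k)=e^{-m}m^k/k!.$$

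Stirling's formula gives an absolute $c_1>0$ with $\mathrm{Poi}_m(k)\ge c_1/\sqrt m$ whenever $|k-m|\le\sqrt m$. It also gives $\mathrm{Poi}_K(K)\le K^{-1/2}\le1/s$. Since $\sqrt{m_j}\le2s$, these choices have total probability at least $(c_1/2)^J$.

Given the counts, the points are independent and uniform in each interval. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that the counting function of $n$ uniform points deviates from its mean by more than $\lambda\sqrt n$ somewhere with probability at most $2e^{-2\lambda^2}$. Take $\lambda=1$ and note that $n_j\le3s^2$. With conditional probability at least $2^{-J}$, the function $M(t)-Kt$ stays within $\sqrt3\,s$ of the linear interpolation of the $\Delta_j$. Its modulus is then at most $3s$. The total probability is at least $(c_1/4)^J$. □

### B.2 Proof of Theorem 4.3

Set $\varepsilon_0=e^{-C_0}/2$ and $J=\lfloor C_0^{-1}\ln(1/(2\varepsilon))\rfloor$. Then $1\le J\le K$, $e^{-C_0J}\ge2\varepsilon$, and $J=\Omega(\ln(1/\varepsilon))$. Use Appendix B.1 with $L_0=\sqrt{KJ}/8$, which is at least $3b$ for large $K$.

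**Step (i): the train.** The four letters are the pairs $(\sigma,y)\in\{\pm1\}\times\{0,1\}$. Put $k_l=\lceil(l-\tfrac12)K/L\rceil$ for $1\le l\le L$. These are distinct positions in $\{1,\dots,K\}$, because $K/L\ge8$.

At position $k_l$, let the core of letter $(\sigma,y)$ be $\sigma U_l(y)$. At every other position, let all four cores be the identity. Absorb $e_0^\top$ and $e_0$ into the first and last cores.

The train is contractive and has bond dimension $2^b$. On the unit segment in direction $(+1,0)$, it has $f_{\mathcal W}=1$.

**Step (ii): the test paths.** For $\sigma\in\{\pm1\}^L$ and $y\in\{0,1\}^L$, let $x_{\sigma,y}\in\mathcal B_+$ follow letter $(\sigma_l,y_l)$ at unit speed during $((l-1)/L,l/L]$. Let $\alpha(l)$ be the index of the segment containing $t_{(k_l)}$. The random map $\alpha$ is nondecreasing, and its law does not depend on $(\sigma,y)$. By (2),

$$f_{\mathcal W}(x_{\sigma,y})=\mathbb E_\alpha\Big[\prod_l\sigma_{\alpha(l)}\cdot\Gamma(y_{\alpha(1)},\dots,y_{\alpha(L)})\Big].$$

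Multiply by $\prod_l\sigma_l$ and average over uniform $\sigma$. A term vanishes unless $\alpha$ hits every segment. The only nondecreasing surjection of $\{1,\dots,L\}$ onto itself is the identity. Therefore

$$\mathbb E_\sigma\Big[\prod_l\sigma_l\cdot f_{\mathcal W}(x_{\sigma,y})\Big]=\rho\,\Gamma(y),\qquad\rho=\Pr[\alpha=\mathrm{id}].\tag{4}$$

**Step (iii): the signal exceeds the error.** We have $K/(2L)\ge4\sqrt{K/J}$. On the event of Lemma B.2, for every $l$,

$$M\Big(\frac{l-1}L\Big)<\Big(l-\frac12\Big)\frac KL<M\Big(\frac lL\Big).$$

As $M$ is integer-valued, $M((l-1)/L)<k_l\le M(l/L)$. This means $\alpha(l)=l$. Hence $\rho\ge e^{-C_0J}\ge2\varepsilon$.

**Step (iv): the rank argument.** Suppose $P\in\mathcal M_{\rm Diag}(H)$ has error at most $\varepsilon$ on $\mathcal B_+$. Put

$$Q(y)=\rho^{-1}\,\mathbb E_\sigma\Big[\prod_l\sigma_l\cdot P(x_{\sigma,y})\Big].$$

By (4), $|Q-\Gamma|\le\varepsilon/\rho\le1/2$. The signs in different blocks are independent, so the signed average can be taken separately in each block's transition matrix. Thus $Q$ has the form (3). Lemma B.1 gives

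$$\ln H\ge\frac{\sqrt{KJ}}{96}-3\ln(K+1)\ge c\sqrt{K\ln(1/\varepsilon)}$$

for large $K$. □

### B.3 Proof of Proposition 4.5

**Part (a).** Use Appendix B.1 with $L_0=K/(2\ln K)$. The letters are pairs $(\tau,y)\in\{0,1\}^2$. The basis states are pairs $(l,c)$, with $0\le l\le L$ and $c\in\mathbb F_2^b$. At every position, letter $(\tau,y)$ acts as follows:

- If $\tau\equiv l\pmod2$, it leaves the state unchanged.
- If $\tau\not\equiv l$ and $l<L$, it increases $l$ by one and applies $U_{l+1}(y)$ to the register.
- If $\tau\not\equiv l$ and $l=L$, it sends the state to zero.

Start in $(0,0)$ and read the coordinate $(L,0)$. The bond dimension is $(L+1)2^b=O(K^4)$. Each row of each core has at most one nonzero entry, equal to $\pm1$. So $|\mathcal W_I|\le1$ for all $I$, and $|f_{\mathcal W}|\le1$ on $\mathcal B$.

Let $x_y$ have $L$ segments of length $1/L$, with the $l$-th in direction $(l\bmod2,y_l)$. If every segment contains a sample point, the coefficient in (2) equals $\Gamma(y)$. This fails with probability at most $Le^{-K/L}\le1/K$. Hence $|f_{\mathcal W}(x_y)-\Gamma(y)|\le2/K$.

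For $K\ge8$, an approximant with error at most $1/4$ is therefore within $1/2$ of $\Gamma$ on these paths. It has the form (3), so Lemma B.1 gives $\ln H=\Omega(K/\log K)$.

**Part (b).** Let the two cores be multiplication by $1$ and by $i$ on $\mathbb C\cong\mathbb R^2$. Start at $1$ and read the real part. Then $\|\sum_av_aG_a^{(k)}\|\le\|v\|_2$, and

$$f_{\mathcal W}(x)=\operatorname{Re}\big(\Delta x^1+i\,\Delta x^2\big)^K,$$

where $\Delta x$ is the total increment. On the unit segment at angle $\theta$, this equals $\cos K\theta$. On the same segments, a signature polynomial of depth less than $K$ is a trigonometric polynomial $T$ of degree less than $K$. Such a polynomial satisfies $\sum_{j=0}^{2K-1}(-1)^jT(j\pi/K)=0$, whereas the same sum for $\cos K\theta$ equals $2K$. The error is therefore at least one at some angle. □
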